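# Quantifying the Effect of an Exemplar: Exemplar-Based and Hidden-Mother Models of $N>2$ Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic event synchrony (SES) regards a collection of point processes as thinned and jittered copies of a hidden mother process. To make inference practical, multivariate SES assumes that one copy of each mother event, the exemplar, is exact. We ask when this assumption changes the distribution of the data. The jitter is independent and identically distributed, and its law may differ between the two models.

If clusters of four or more events occur, or clusters of both two and three, the models can agree only for one-sided exponential jitter along a line. Clusters of three alone admit further solutions. These are also confined to a line. They lie in a four-parameter family built from the Weierstrass functions and their limits, and they contain an open subset of it. Up to scale, exactly one nondegenerate exemplar jitter among them is symmetric. No moment or smoothness assumption on the jitter is needed.

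We then consider one large cluster with known members, whose jitter has a bounded continuous density, finite variance and finite Fisher information. Its total variation distance from the best exemplar model tends to 0 in dimension one and to 1 in dimension three or more. In dimension two it stays away from both values. For the same centered Gaussian jitter in both models, the planar distance tends to $e^{-\gamma_E}/2\approx0.28$, where $\gamma_E$ is Euler's constant.

*Key words:* stochastic event synchrony, exemplar, cluster process, exponential distribution, elliptic function, Dickman distribution

## 1 Introduction

Dauwels, Weber, Vialatte, Musha and Cichocki [1] describe $N$ point processes as noisy copies of one unobserved process. That process is hard to reconstruct, so they require each of its events to appear unperturbed in one of the observed processes. The alignment then becomes an integer program. The substitution is made for computational reasons, but it also defines a second generative model. In this paper, we ask whether any data could tell the two models apart.

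Both models are cluster processes of Neyman–Scott type [2,3], one with a hidden parent and one with an observed but unmarked parent. The closest statistical result is Kotlarski's lemma [4]: the differences of three independent variables with nonvanishing characteristic functions determine their laws up to a common shift. That lemma compares two models with independent errors, whereas the errors in the exemplar model are dependent. We are not aware of an earlier comparison of these two models.

Two ingredients are classical. That exponential jitter makes the models agree is a form of the memoryless property [5]. The functional equation that arises for triples is of a type studied in the theory of integrable systems, whose analytic solutions are expressed by Weierstrass functions [6,7,8]; our equation (9) is an instance of the equation solved in [7]. For triples, our contribution is to show that continuous solutions coming from probability laws are analytic, that the elliptic solutions include probability laws, and that no probabilistic solution is multi-dimensional.

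Section 2 explains the idea, and Section 3 reduces the question to a single cluster. Section 4 treats exact agreement and Section 5 approximate agreement. Section 6 applies the results to the model of [1].

## 2 Principle

The position of a mother event is never reported. A cluster therefore reveals only its *shape*, that is, its events up to a common translation.

For two events the shape is one difference, which can always be attributed to one of the two events. The exemplar assumption is thus harmless for pairs. For larger clusters there is one evident way to hide an exemplar. If every copy is delayed by an exponential time, the earliest copy may be declared exact, and the remaining delays are again independent and exponential. We will see that this is the only way for four or more events, and that there are others for three.

For a large cluster of $k$ events in $\mathbb R^d$, the center can be located to within about $k^{-1/2}$. About $k^{1-d/2}$ ordinary events fall that close to it. An exemplar is thus lost among them if $d=1$ and stands alone if $d\ge3$. The time-frequency plane is the borderline case.

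## 3 Statistical Model

The mother process is a stationary point process on $\mathbb R^d$ with intensity $\lambda>0$, whose counts in bounded sets have finite $N$-th moments. (Stationarity removes the boundary effects of the bounded window in [1].) Each mother event $y$ independently chooses a size $k\in\{1,\dots,N\}$ with probability $\gamma_k$, and then a uniformly random set of $k$ of the processes $X_1,\dots,X_N$.

- In the **hidden-mother model**, each chosen $X_i$ receives the event $y+\xi_i$, where the $\xi_i$ are independent with law $F$.
- In the **exemplar model**, one of the chosen processes, selected uniformly, receives $y$. Each of the others receives $y+\eta_i$, where the $\eta_i$ are independent with law $G$.

We write $P_k(F)$ and $Q_k(G)$ for the laws of the shape of a cluster of size $k$ in the two models. Clusters overlap and are not labeled, but their shapes can still be recovered.

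**Proposition 1** *Suppose that a hidden-mother model $(\lambda,\gamma,F)$ and an exemplar model $(\lambda',\gamma',G)$, with possibly different mother processes, give the same law to $(X_1,\dots,X_N)$. Then $\lambda=\lambda'$, $\gamma=\gamma'$, and $P_k(F)=Q_k(G)$ whenever $\gamma_k>0$. The converse holds if both mother processes are Poisson.*

*Proof.* We use a higher-order version of the shift predictor of spike train analysis [9]. Fix $k\le N$ and bounded Borel sets $B_1,\dots,B_k$. Given a partition $\mathsf p$ of $\{1,\dots,k\}$, assign distinct processes to its blocks. Let $M_{\mathsf p}$ be the expected number of $k$-tuples of distinct events whose $l$-th member lies in $B_l$ and belongs to the process assigned to $l$. This number is finite by the moment assumption, and is determined by the law of the data.

Group the members of a tuple by mother event, which gives a partition $\mathsf q$. A mother event has at most one copy per process, so $\mathsf p\wedge\mathsf q$ is the finest partition $\hat0$. Subject to this condition, the contribution $T_{\mathsf q}$ does not depend on $\mathsf p$, since clusters are independent and exchangeable in the processes. Hence
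$$M_{\mathsf p}=\sum_{\mathsf q}\mathbf 1[\mathsf p\wedge\mathsf q=\hat0]\,T_{\mathsf q}.$$
As in [10], the Möbius function of the partition lattice factorizes this matrix:
$$\mathbf 1[\mathsf p\wedge\mathsf q=\hat0]=\sum_{\mathsf r}\mathbf 1[\mathsf r\le\mathsf p]\;\mu(\hat0,\mathsf r)\;\mathbf 1[\mathsf r\le\mathsf q].$$
The outer factors are unitriangular, and $\mu(\hat0,\mathsf r)=\prod_{C\in\mathsf r}(-1)^{|C|-1}(|C|-1)!\ne0$. So the data determine every $T_{\mathsf q}$.

Let $\nu_A$ be the intensity measure of the clusters that occupy exactly the set $A$ of processes. For the one-block partition, $T_{\mathsf q}$ is the sum over $A\supseteq\{1,\dots,k\}$ of $\nu_A(x_1\in B_1,\dots,x_k\in B_k)$. Downward induction on $k$ recovers every $\nu_A$. For $|A|=k$, this measure is $\lambda\gamma_k/\binom Nk$ times the product of Lebesgue measure and the shape law, which proves the first claim. If the mother process is Poisson, the clusters form Poisson processes with intensities $\nu_A$, which proves the converse. ∎

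## 4 Exact Equivalence

Let $E,E_1,E_2,\dots$ be independent standard exponential variables. We call $(F,G)$ an *exponential pair* if $G$ is the law of $Eb$ for some $b\in\mathbb R^d$ and $F$ is a translate of $G$. We allow $b=0$.

We use two standard facts [11]. A characteristic function with derivatives of all orders at 0 has all moments. A characteristic function that agrees near 0 with an analytic characteristic function equals it.

### 4.1 Four or more events

In [1] the jitter may depend on the process. In this subsection only, we therefore allow laws $F_i,G_i$, with characteristic functions $\varphi_i,\psi_i$, and let event $i$ be the exemplar with probability $a_i>0$. The shape laws agree if and only if
$$\sum_ja_j\prod_{i\ne j}\psi_i(t_i)=\prod_i\varphi_i(t_i)\qquad\text{whenever }\sum_it_i=0.\tag1$$

**Theorem 2**

*(a) Let $k\ge4$. If (1) holds, there are $b,c\in\mathbb R^d$ such that, for all but at most one index $i$, $G_i$ is the law of $Eb/a_i$ and $F_i$ is the law of $c+Eb/a_i$. If all the laws have this form, (1) holds for any $k$.*

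*(b) For $k\ge4$, $P_k(F)=Q_k(G)$ if and only if $(F,G)$ is an exponential pair.*

*(c) The equalities $P_2(F)=Q_2(G)$ and $P_3(F)=Q_3(G)$ hold together if and only if $(F,G)$ is an exponential pair.*

*Proof.* Near 0, put $v_i=a_i(1/\psi_i-1)$ and $g_i=\varphi_i/\psi_i$. These functions are continuous, and changing the sign of the argument conjugates them. Equation (1) becomes
$$1+\sum_iv_i(t_i)=\prod_ig_i(t_i).\tag2$$
Call a pair $\{i,j\}$ *good* if $g_i(x)g_j(-x)=1$ near 0. By (2), this is equivalent to $v_i(x)+v_j(-x)=0$ near 0.

Suppose first that all pairs are good; here $k\ge3$ suffices. Then all $g_i$ equal one function $g$ with $|g|=1$, and all $v_i$ equal one purely imaginary function $v$. Taking moduli in (2) gives $\sum v(t_i)=0$, and hence $\prod g(t_i)=1$. So $v$ is additive and $g$ is multiplicative near 0.

Suppose next that $k\ge4$ and that $\{i,j\}$ is not good. Let $l,m$ be two other indices, and take
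$$(t_i,t_j,t_l,t_m)=(x,\ \tau-x,\ y,\ -\tau-y),$$
with the remaining arguments zero. For fixed $\tau$, (2) has the form $A(x)+B(y)=\alpha(x)\beta(y)$, which implies $(\alpha(x)-\alpha(x'))(\beta(y)-\beta(y'))=0$. On a fixed small ball, $\alpha$ is nonconstant for $\tau=0$, and thus for all small $\tau$. So $\beta$ and $B$ are constant. This says that, for small $y,y'$,
$$g_l(y)g_m(y')=g_m(y+y'),\qquad v_l(y)+v_m(y')=v_m(y+y').$$
All indices outside $\{i,j\}$ therefore share a multiplicative $g$ and an additive $v$. If $\{i,l\}$ is good, then $i$ shares them too. If it is not, the same argument applied to $\{i,l\}$ shows that $j$ shares them.

In all cases, $v_i(t)=-\mathrm i\langle b,t\rangle$ and $g_i(t)=e^{\mathrm i\langle c,t\rangle}$ near 0 for all but at most one $i$. This identifies the laws. Conversely, these functions satisfy (2) for all arguments of sum zero. This proves (a) and (b).

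For (c), the equation for $k=2$ gives $|g|^2=\operatorname{Re}(1/\psi)$. The equation for $k=3$ at $(x,-x,0)$ gives $3|g|^2=2\operatorname{Re}(1/\psi)+1$. Hence $|g|=1$, and all pairs are good. ∎

### 4.2 Three events

For real $r,s,\kappa$, let $w$ be the solution near 0 of
$$w''=\kappa w^2+(r^2+4s)w+rs,\qquad w(0)=0,\quad w'(0)=s,\tag3$$
and put
$$u_*(z)=\frac13+\int_0^zw(x)\,dx,\qquad L_*(z)=\int_0^z\frac{w(x)\,dx}{u_*(x)+u_*(-x)+1/3}.$$
We write $M_F,M_G$ for moment generating functions.

**Theorem 3**

*(a) For $d=1$, $P_3(F)=Q_3(G)$ if and only if there are real $r,s,\kappa,b,c$ such that, near 0,*
$$M_G(z)=\frac1{3u_*(z)-bz},\qquad M_F(z)=e^{cz+L_*(z)}M_G(z).\tag4$$

*(b) For $d\ge2$, $P_3(F)=Q_3(G)$ implies that $G$ is supported on a line through 0, and $F$ on a parallel line.*

*(c) For $d=1$ there is, up to a common scaling and a translation of $F$, exactly one solution with $G$ symmetric about 0 and $G\ne\delta_0$. Its densities are*
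$$f_F(x)=\sqrt{\frac23}\;\frac{\cosh\theta x}{\cosh\pi x},\qquad f_G(x)=\sqrt2\;\frac{\sinh\theta x}{\sinh\pi x},\qquad\theta=\arccos\frac13.$$

*(d) The set of $(r,s,\kappa,b)$ for which both functions in (4) are moment generating functions has nonempty interior in $\mathbb R^4$.*

The exponential pairs correspond to $s=0$. Another elementary solution is $(r,s,\kappa,b)=(-1,-\frac14,0,\frac34)$. Here $F$ is the law of $E_1+E_2/4$, and $G$ is the law of $E_1+E_2/4-E_3/2$.

We prove the theorem in five steps.

#### 4.2.1 Regularity

Let $d=1$ and $P_3(F)=Q_3(G)$. We show that $F$ and $G$ have all moments. With $u=1/(3\psi)$ and $g=\varphi/\psi$, we have near 0
$$u(x)+u(y)+u(z)=g(x)g(y)g(z),\qquad x+y+z=0.\tag5$$
If $|g|=1$ near 0, the pair is exponential by Section 4.1. So assume that $n(x)=|g(x)|^2$ differs from 1 at points arbitrarily close to 0.

Denote the common value in (5) by $S(x,y)$. Since $n(x)=S(x,0)=2\operatorname{Re}u(x)+1/3$, we have $2\operatorname{Re}S=n(x)+n(y)+n(z)-1$. Also $|S|^2=n(x)n(y)n(z)$. Therefore
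$$|S(x,y)-S(0,y)|^2=n(y)\,(n(x)-1)\,(n(z)-1).$$
Fix a small $y_0$ with $n(y_0)\ne1$. By this identity, $S(\cdot,y_0)$ is nonconstant on every neighborhood of 0.

Put $D_\delta h(x)=(h(x+\delta)-h(x))/\delta$, $\rho_\delta=D_\delta g/g$, and $S_\delta(x,y)=g(x)g(y)g(-x-y-\delta)$. Subtracting (5) at $(x,y+\delta)$ from (5) at $(x+\delta,y)$ gives
$$D_\delta u(x)-D_\delta u(y)=S_\delta(x,y)\,(\rho_\delta(x)-\rho_\delta(y)).\tag6$$
We add (6) over the pairs $(x,0)$, $(0,y_0)$, $(y_0,x)$, and obtain
$$D_\delta g(x)=c_1(\delta)g(x)+c_2(\delta)g(x)R_\delta(x),\qquad R_\delta(x)=\frac{S_\delta(0,y_0)-S_\delta(x,y_0)}{S_\delta(x,0)-S_\delta(x,y_0)},\tag7$$
where $c_1=\rho_\delta(0)$ and $c_2=\rho_\delta(y_0)-\rho_\delta(0)$. The denominator equals $1-n(y_0)\ne0$ at $x=\delta=0$. So $R_\delta\to R_0$ uniformly on some interval $J$ around 0.

Since $R_0(0)=0$ and $R_0\not\equiv0$ on $J$, the functions $g$ and $gR_0$ are linearly independent there. Integrate (7) against two test functions $\chi\in C_c^\infty(J)$ that separate them. The left-hand sides converge to $-\int\chi'g$, so $c_1(\delta)$ and $c_2(\delta)$ converge. Thus $g$ is $C^1$ on $J$, and $g'$ is a linear combination of $g$ and $gR_0$.

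By (6) with $y=0$, $D_\delta u-D_\delta u(0)$ converges uniformly near 0. One more integration against a test function shows that $D_\delta u(0)$ converges. Hence $u'(x)=u'(0)+n(x)(g'(x)/g(x)-g'(0))$.

If $g$ is $C^m$ on a neighborhood of 0, we repeat the argument with $\pm y_0$ inside that neighborhood. Then $R_0$ is $C^m$ near 0, so $g$ and $u$ are $C^{m+1}$ near 0. Consequently $\varphi$ and $\psi$ have derivatives of all orders at 0.

#### 4.2.2 The elliptic family

We show that $u=u_*$ and $L=L_*$ satisfy
$$u(x)+u(y)+u(z)=e^{L(x)+L(y)+L(z)},\qquad x+y+z=0.\tag8$$
Adding linear terms to $u$ or $L$ does not affect (8). Applying $\partial_x-\partial_y$ to any solution gives
$$u'(x)-u'(y)=e^{L(x)+L(y)+L(-x-y)}\,(L'(x)-L'(y)).\tag9$$
If $u'(0)=L'(0)=0$, then taking $y=0$ gives
$$u'(x)=e^{L(x)+L(-x)}L'(x)=(u(x)+u(-x)+\tfrac13)\,L'(x).\tag{10}$$

We use the following identities for the Weierstrass functions [12, Ch. XX]:
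$$\zeta(x_1)+\zeta(x_2)+\zeta(x_3)-\zeta(x_1+x_2+x_3)=\frac{\sigma(x_1+x_2)\sigma(x_2+x_3)\sigma(x_3+x_1)}{\sigma(x_1)\sigma(x_2)\sigma(x_3)\sigma(x_1+x_2+x_3)},\tag{11}$$
$$\wp(2\alpha)=\Big(\frac{\wp''(\alpha)}{2\wp'(\alpha)}\Big)^2-2\wp(\alpha),\qquad\zeta(3\alpha)-3\zeta(\alpha)=\frac{\wp'(\alpha)}{\wp(\alpha)-\wp(2\alpha)}.\tag{12}$$

Let $\kappa s\ne0$ and $\mu=r^2+4s$. By (3), $Y=\kappa w/6+\mu/12$ satisfies $Y''=6Y^2-g_2/2$ with $g_2=\mu^2/12-\kappa rs/3$. Put $g_3=4Y(0)^3-g_2Y(0)-Y'(0)^2$. The discriminant $g_2^3-27g_3^2$ has degree four in $\kappa$, so it is nonzero for a dense set of parameters. For these, $Y(z)=\wp(z+\alpha)$ with
$$\wp(\alpha)=\mu/12,\qquad\wp'(\alpha)=\kappa s/6,\qquad\wp''(\alpha)=\kappa rs/6.$$
By (12), $\wp(\alpha)-\wp(2\alpha)=s$ and $\zeta(3\alpha)-3\zeta(\alpha)=\kappa/6$. Integrating $w$ now gives
$$u_*(z)=-\frac6\kappa\Big(\zeta(\alpha+z)-\frac{\zeta(3\alpha)}3+\wp(\alpha)z\Big).$$
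By (11), this function satisfies (5) with
$$g(z)=\frac{\sigma(\alpha)\,\sigma(2\alpha-z)}{\sigma(2\alpha)\,\sigma(\alpha+z)}.\tag{13}$$
By (10), $\log g$ equals $L_*$ up to a linear term. This proves (8) for a dense set of parameters. The Taylor coefficients of both sides are polynomials in $r,s,\kappa$, so (8) always holds.

If (4) holds, then (8) says that the two shape laws have the same moment generating function near 0. This proves the "if" part of (a).

#### 4.2.3 Uniqueness

Suppose that $P_3(F)=Q_3(G)$ and $d=1$. By Section 4.2.1, $M_F$ and $M_G$ exist as formal power series. Let $u$ and $L=\sum_{n\ge2}l_nz^n$ be $1/(3M_G)$ and $\log(M_F/M_G)$ with their linear terms removed. They satisfy (8) formally.

Differentiating (9) in $y$ at $y=x$ gives $u''(x)=e^{2L(x)+L(-2x)}L''(x)$. We eliminate $u$ with (10):
$$L'(x)\,\big(L'(x)-L'(-x)\big)=L''(x)\,\big(e^{L(x)-L(-x)+L(-2x)}-1\big).\tag{14}$$
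If $l_m$ is the first nonzero coefficient, the lowest-order terms give
$$m\,(1+(-1)^m)=(m-1)\,(1-(-1)^m+(-2)^m).$$
This forces $m=2$. So either $L=0$, which is the case $s=0$, or $l_2\ne0$.

For $n\ge3$, the coefficient of $x^n$ in (14) expresses $A_nl_2l_n$ as a polynomial in $l_2,\dots,l_{n-1}$, where
$$A_n=4n(n-3)+2^{n+1}\quad(n\text{ even}),\qquad A_n=4(n-1)^2-2^{n+1}\quad(n\text{ odd}).$$
These numbers vanish only for $n=3$ and $n=5$. Hence $l_2\ne0$, $l_3$ and $l_5$ determine $L$, and by (10) also $u$. For later use, the case $n=4$ reads
$$12\,l_2l_4=9\,l_3^2-4\,l_2^3.\tag{15}$$

For $L_*$ we have $l_2=s/2$ and $l_3=rs/6$, while $l_5$ equals $\kappa s^2/60$ plus a polynomial in $r,s$. Every triple $(l_2,l_3,l_5)$ with $l_2\ne0$ is therefore attained, so $(u,L)=(u_*,L_*)$ for some parameters. In particular the moment series converge near 0, and (4) holds. This proves (a).

For (c), symmetry gives $b=0$ and makes $w$ odd, and $G\neq\delta_0$ gives $s\ne0$. From $w''(0)=w''''(0)=0$ we obtain $r=\kappa=0$. The variance of $G$ is $-3s$, so we may scale to $s=-1/4$. Then $w=-\frac14\sin z$, and with $c=0$,
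$$M_G(z)=\frac4{1+3\cos z},\qquad M_F(z)=\frac{4\cos(z/2)}{1+3\cos z}.$$
The densities follow from the classical integrals, valid for $|z|<\pi-\theta$,
$$\int_{\mathbb R}e^{zx}\frac{\sinh\theta x}{\sinh\pi x}dx=\frac{\sin\theta}{\cos\theta+\cos z},\qquad\int_{\mathbb R}e^{zx}\frac{\cosh\theta x}{\cosh\pi x}dx=\frac{2\cos\frac\theta2\cos\frac z2}{\cos\theta+\cos z}.$$

#### 4.2.4 Higher dimensions

We prove (b). Part (a) applies to every one-dimensional projection. So $M_F$ and $M_G$ are analytic near $0\in\mathbb R^d$. Define $u$ and $L$ as before, with $l_n$ now the homogeneous part of degree $n$. Then (8) and (15) hold, and so does (10) with gradients in place of derivatives. If $l_2\equiv0$, then $L\equiv0$ on every line, and the pair is exponential. We assume that $l_2\not\equiv0$.

The operator $\partial_{x_i}\partial_{y_j}-\partial_{x_j}\partial_{y_i}$ annihilates the left-hand side of (8). Applied to the right-hand side, it shows that
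$$\nabla L(x)-\nabla L(z)\quad\text{and}\quad\nabla L(y)-\nabla L(z)\quad\text{are parallel.}\tag{16}$$
The vectors $x-z$ and $y-z$ are arbitrary, so the lowest-order terms show that $l_2$ has rank one. We choose coordinates in which $l_2$ is a multiple of $z_1^2$.

Suppose that $\partial_jL\not\equiv0$ for some $j\ge2$, and let $p$ be its lowest homogeneous part, of degree $n\ge2$. By (16),
$$(x_1-z_1)(p(y)-p(z))=(y_1-z_1)(p(x)-p(z)).$$
Taking $x_1=y_1\ne0$ shows that $p$ is a multiple of $z_1^n$. The choice $(x_1,y_1,z_1)=(1,0,-1)$ shows that $n$ is odd. The choice $(2,1,-3)$ then gives $3^n+5=2^{n+2}$, so $n=3$. This holds for every such $j$, so $l_3$ depends only on $z_1$. By (15), so does $l_4$, which contradicts $n=3$.

Thus $L$ depends only on $z_1$, and by (10) so does $u$. We conclude that $1/M_G(z)=3u_*(z_1)-\langle b,z\rangle$ for some $b\in\mathbb R^d$ and some parameters with $s\ne0$.

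Let $\eta\sim G$, suppose that $b_j\ne0$ for some $j\ge2$, and put $T=\eta_j/b_j$ and $h(x)=3u_*(x)-b_1x$. Then
$$\mathbb E\,e^{x\eta_1+yT}=\frac1{h(x)-y}=\int_0^\infty e^{yt}e^{-th(x)}\,dt.$$
By uniqueness of Laplace transforms, $T$ is standard exponential, and $\mathbb E[e^{x\eta_1}\mid T=t]=e^{-t(h(x)-1)}$ for almost every $t>0$. By (3), the conditional cumulants of $\eta_1$ are
$$\chi_2=-3ts,\qquad\chi_3=-3trs,\qquad\chi_4=-3t(r^2+4s)s.$$
In particular $s<0$. Every law with four moments satisfies Pearson's inequality $\chi_2\chi_4+2\chi_2^3-\chi_3^2\ge0$. Here the left-hand side equals $18t^2s^3(2-3t)$, which is negative for $t<2/3$.

Hence $b_j=0$ for all $j\ge2$, and $G$ is supported on the first axis. Since $\log(M_F/M_G)$ is $L(z_1)$ plus a linear term, $F$ is supported on a parallel line.

#### 4.2.5 Positivity

We prove (d). Take a rectangular lattice with periods $2\omega$ and $2\mathrm i\omega'$, where $\omega,\omega'>0$, and put
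$$Z(x)=\frac6{\wp''(\omega)}\big(\zeta(\omega)-\wp(\omega)x-\zeta(\omega+x)\big)=x^3+O(x^5).$$
This function is analytic for $|\operatorname{Re}x|<\omega$. We have $\wp''(\omega)>0$, and $\wp(\omega+\mathrm it)\le\wp(\omega)$ with equality only at isolated points. So $Z'\le0$ on the imaginary axis, and 0 is the only zero of $Z$ there. Moreover, $Z(x)+Ax$ is $2\mathrm i\omega'$-periodic for some $A>0$. We can therefore fix $\varrho\in(0,\omega/3)$ such that $Z$ has no other zero with $|\operatorname{Re}x|\le\varrho$.

For $\beta\in(2,6)$ and small $\varepsilon>0$, put $\alpha=\omega+\varepsilon$ and
$$H_\varepsilon(z)=Z(3\varepsilon)/3-Z(z+\varepsilon)+(\beta+3)\varepsilon^2z.$$
Up to a linear term, $H_\varepsilon$ is a constant multiple of $\zeta(\alpha+z)-\zeta(3\alpha)/3$. Under $z\mapsto z+2\mathrm i\omega'$, the function (13) is multiplied by $e^{-6\alpha\zeta(\mathrm i\omega')}$, which has modulus one. Multiplying it by $e^{cz}$ with a suitable real $|c|\le\pi/(2\omega')$ gives a periodic function $g_\varepsilon$. We consider
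$$M_G=H_\varepsilon(0)/H_\varepsilon,\qquad M_F=g_\varepsilon M_G.$$
By (11) and the formal argument of Section 4.2.3, these functions have the form (4). We must show that they are transforms of probability densities.

As $\varepsilon\to0$, we have $g_\varepsilon=O(1/\varepsilon)$ for $|\operatorname{Re}z|\le2\varrho$, and locally uniformly in $y$,
$$\varepsilon^{-3}H_\varepsilon(\varepsilon y)\to p(y)=8+\beta y-3y^2-y^3,\qquad g_\varepsilon(\varepsilon y)\to1-y/2.$$
Since $p(\pm2)<0<p(0)$, the roots of $p$ satisfy $y_1<-2<y_2<0<y_3<2$. Also $H_\varepsilon(z)+Z(z)=O(\varepsilon+\varepsilon^2|z|)$ on the strip. By Rouché's theorem, $H_\varepsilon$ has exactly three zeros with $|\operatorname{Re}z|\le\varrho$. They are real and simple, and $z_j=\varepsilon(y_j+o(1))$.

Let $M$ be either $M_G$ or $M_F$. Its residue at $z_j$ is $R_j=\varepsilon(c_j+o(1))$, where $c_j$ is the residue at $y_j$ of $8/p(y)$ or $(8-4y)/p(y)$, respectively. In both cases
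$$c_1<0<c_2,\qquad c_1+c_2=-c_3>0.$$
The function $t\mapsto M(\mathrm it)$ is square integrable. Let $m$ be its inverse Fourier transform, which is real. Shifting the contour to $\operatorname{Re}z=\pm\varrho$ gives, almost everywhere,
$$m(x)=\begin{cases}-R_3e^{-z_3x}+e^{-\varrho|x|}m_+(x),&x>0,\\ R_1e^{-z_1x}+R_2e^{-z_2x}+e^{-\varrho|x|}m_-(x),&x<0,\end{cases}$$
where $m_\pm$ is the inverse transform of $M(\pm\varrho+\mathrm it)$. The residue terms are at least $c_0\varepsilon e^{-\varrho|x|}$ for some constant $c_0>0$.

On the shifted lines, uniformly in $\varepsilon$,
$$\frac1{H_\varepsilon(z)}=\frac1{(A+(\beta+3)\varepsilon^2)z}+O(|z|^{-2}).$$
Both terms have bounded inverse transforms. By analyticity, the Fourier coefficients of $g_\varepsilon$ on these lines have absolute sum $O(1/\varepsilon)$. Since $H_\varepsilon(0)=O(\varepsilon^3)$, we obtain $\|m_\pm\|_\infty=O(\varepsilon^2)$. For small $\varepsilon$, the function $m$ is thus positive and decays exponentially, and its integral is $M(0)=1$.

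All estimates are locally uniform in $(\omega,\omega',\beta)$, so the construction works on an open set of $(\omega,\omega',\varepsilon,\beta)$. The map to $(r,s,\kappa,b)$ is continuous. It is injective, because the poles of $1/M_G$ determine the lattice and $\varepsilon$, and the linear term then determines $\beta$. By invariance of domain, its image is open. This completes the proof of Theorem 3. ∎

## 5 Approximate Equivalence

We now consider one cluster whose members are known. We fix $F$, and let the exemplar model choose its jitter freely for each size:
$$\Delta_k(F)=\inf_G\|P_k(F)-Q_k(G)\|,\qquad\|P-Q\|=\sup_B|P(B)-Q(B)|.$$

**Theorem 4** *Let $F$ have finite variance and a bounded continuous density $f$ with $\nabla\sqrt f\in L^2$. As $k\to\infty$:*

*(a) if $d=1$, then $\Delta_k(F)=O(k^{-1/6})$;*

*(b) if $d=2$, then $0<\liminf\Delta_k(F)\le\limsup\Delta_k(F)<1$;*

*(c) if $d\ge3$, then $\Delta_k(F)\to1$;*

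*(d) if $d=2$ and $F$ is a centered nondegenerate Gaussian law, then $\|P_k(F)-Q_k(F)\|\to e^{-\gamma_E}/2$.*

In the proof, $C$ denotes constants that depend only on $F$.

### 5.1 Upper bounds

Translate $F$ so that $f(0)>0$, and take $G=F$. Let $U$ be uniform on a small ball of radius $h$ around 0, with density $q$. Adding $U$ to all events of an exemplar cluster preserves its shape.

We have $\|\sqrt{f(\cdot-U)}-\sqrt f\|_2\le Ch$, and the squared Hellinger distance is subadditive over products. Removing $U$ again from the $k-1$ noisy copies therefore changes the law by at most $C\sqrt k\,h$. The resulting law has density $k^{-1}\sum_jq(x_j)/f(x_j)$ with respect to $F^{\otimes k}$. This density has mean 1 and variance at most $C/(kh^d)$.

For $d=1$, we obtain $\Delta_k\le C\sqrt k\,h+C(kh)^{-1/2}$, and $h=k^{-2/3}$ proves (a).

For $d=2$, take $h$ to be a small multiple of $k^{-1/2}$. By the Cauchy–Schwarz inequality, $Q_k(B)\le\frac12+C\sqrt{P_k(B)}$ for every event $B$. Since also $Q_k(B)\le1$, the difference $Q_k(B)-P_k(B)$ is bounded away from 1. This is the upper bound in (b).

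### 5.2 Lower bounds

For a tuple $x=(x_1,\dots,x_n)$ with mean $\bar x$, the quantities
$$\operatorname{var}(x)=\frac1n\sum_j|x_j-\bar x|^2,\qquad K_{m,T}(x)=\#\{j:\sqrt n\,|x_j-\bar x+m|\le T\}$$
depend only on the shape. Let $V_0$ be one plus the trace of the covariance matrix of $F$. Under $P_n(F)$, the probability that $\operatorname{var}(x)\le V_0$ tends to 1, and the diameter of $x$ is $o(\sqrt n)$ in probability. The density of $x_j-\bar x$ is at most $2^d\|f\|_\infty$, so, uniformly in $m$,
$$\mathbb E\,K_{m,T}\le CT^dn^{1-d/2}.\tag{17}$$

Since $G$ is arbitrary, we need a concentration bound without moment assumptions. It uses symmetrization of a self-normalized sum, as in [13].

**Lemma 5** *For i.i.d. vectors $\eta_1,\dots,\eta_n$ and any $V,T>0$, there is an $m\in\mathbb R^d$ such that*
$$\Pr\big(\operatorname{var}(\eta)\le V,\ \sqrt n\,|\bar\eta-m|>T\big)\le\big(1/n+4V/T^2\big)^{1/2}.$$

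*Proof.* Let $\eta'$ be an independent copy, and put $D_j=\eta_j-\eta_j'$ and $W=n|\bar D|^2$. The $D_j$ are independent and symmetric, so $nW/\sum|D_j|^2$ has mean at most 1, with $0/0=0$. If both sample variances are at most $V$, then $\sum|D_j|^2\le W+4nV$. By Markov's inequality, this happens together with $W>T^2$ with probability at most $1/n+4V/T^2$.

Fixing a suitable value $m$ of $\bar\eta'$, we find that the probability in the lemma, multiplied by $\Pr(\operatorname{var}(\eta)\le V)$, is at most $1/n+4V/T^2$. The first factor does not exceed the second. ∎

#### 5.2.1 Dimension three or more

Apply Lemma 5 to the $n=k-1$ noisy copies $\eta$ of an exemplar at 0, with $V=2V_0$, and put $m'=nm/k$. If the whole cluster $x$ has $\operatorname{var}(x)\le V_0$, then $\operatorname{var}(\eta)\le2V_0$. If $\sqrt n\,|\bar\eta-m|\le T$, then $\sqrt k\,|\bar x-m'|\le T$, so the exemplar is counted by $K_{m',T}(x)$.

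The event $\{\operatorname{var}(x)>V_0\}\cup\{K_{m',T}(x)\ge1\}$ thus has $Q_k(G)$-probability at least $1-(1/n+8V_0/T^2)^{1/2}$. By (17), its $P_k(F)$-probability tends to 0, uniformly in $G$. Letting $k\to\infty$ and then $T\to\infty$ proves (c).

#### 5.2.2 Dimension two

Suppose that $\epsilon_k=\|P_k(F)-Q_k(G)\|\to0$ along a subsequence, where $G$ may depend on $k$. We derive a contradiction in three steps.

*Step 1: removing the exemplar.* Take two disjoint blocks of $n=\lfloor k/2\rfloor$ events, and put $\tau=n/k\ge1/3$. Let $B$ be a set of shapes of $n$ events, with probabilities $p$ under $P_n(G)$ and $q$ under $Q_n(G)$.

Under $Q_k(G)$, each block has its shape in $B$ with probability $(1-\tau)p+\tau q$. Both do so with probability $(1-2\tau)p^2+2\tau pq$. The covariance of the two indicators is therefore $-\tau^2(p-q)^2$. Under $P_k(F)$ it is zero, so $\tau^2(p-q)^2\le3\epsilon_k$. It follows that $P_n(F)$, $P_n(G)$ and $Q_n(G)$ are within $o(1)$ of one another.

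*Step 2: finding a gap.* Let $\eta_1,\dots,\eta_n$ be i.i.d. with law $G$. By Step 1 and Lemma 5, for each $T$ there is an $m$ with
$$\Pr(\sqrt n\,|\bar\eta-m|>T)\le2\sqrt{V_0}/T+o(1).\tag{18}$$
Let $K$ be the binomial number of indices with $\sqrt n\,|\eta_j|\le2$. For $T=4\sqrt{V_0}$, (18) shows that $K\le K_{m,T+2}(\eta)$ with probability at least $1/2-o(1)$. The variables $K_{m,T+2}(\eta)$ are tight, by (17) and Step 1. So $\mathbb EK$ is bounded, and $\Pr(K=0)$ is bounded away from 0.

Now use (18) with a large fixed $T$, and cover the disc of radius $T$ by finitely many discs of radius $1/2$. We obtain new points $m$ and a constant $c_0>0$ such that, for large $n$, the event
$$B_0=\{K=0,\ \sqrt n\,|\bar\eta-m|\le1/2\}$$
has probability at least $c_0$.

*Step 3: filling the gap.* Define a function of the shape by
$$\Phi(x)=\min\Big(1,\ \min_j\sqrt n\,|x_j-\bar x+m|\Big).$$
Let $\eta^\circ$ be $\eta$ with $\eta_1$ replaced by 0. As $\Phi$ is symmetric, $\mathbb E\Phi(\eta^\circ)$ is its mean under $Q_n(G)$.

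The replacement moves $\sqrt n\,\bar\eta$ by $|\eta_1|/\sqrt n$. This tends to 0 in probability by Step 1, since $\eta_1$ has the law of $\eta_2$ and $|\eta_2|$ is at most the diameter of $\eta^\circ$. We have $\Phi(\eta^\circ)\le\Phi(\eta)+|\eta_1|/\sqrt n$ unless $j=1$ is the unique minimizer for $\eta$, which has probability at most $1/n$. On $B_0$, we have $\Phi(\eta)=1$ and $\Phi(\eta^\circ)\le1/2+|\eta_1|/\sqrt n$. Therefore
$$\mathbb E\Phi(\eta)-\mathbb E\Phi(\eta^\circ)\ge c_0/2-o(1).$$
This contradicts Step 1 and proves (b).

### 5.3 Gaussian jitter

After a linear change of coordinates, $F$ is standard Gaussian on $\mathbb R^2$. The two shape densities are $\int\prod_if(x_i-y)\,dy$ and $k^{-1}\sum_j\prod_{i\ne j}f(x_i-x_j)$. Completing the square gives the likelihood ratio
$$\Lambda_k=\frac{dQ_k(F)}{dP_k(F)}=\sum_je^{-k|x_j-\bar x|^2/2}.$$
Let the $x_j$ be i.i.d. with law $F$. For continuous $\phi\ge0$ with compact support,
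$$\mathbb E\,e^{-\sum_j\phi(\sqrt k\,x_j)+\mathrm i\langle t,\sqrt k\,\bar x\rangle}=\Big(1-\frac{|t|^2}{2k}-\frac1{2\pi k}\int(1-e^{-\phi})+o(1/k)\Big)^k.$$
So the points $\sqrt k\,x_j$ and the vector $\sqrt k\,\bar x$ converge jointly to a Poisson process of intensity $1/(2\pi)$ and an independent Gaussian vector. By translation invariance, the points $\sqrt k\,(x_j-\bar x)$ converge to a Poisson process of the same intensity.

The terms of $\Lambda_k$ with $\sqrt k\,|x_j-\bar x|>R$ have total mean at most $Ce^{-R^2/2}$. Hence $\Lambda_k$ converges in law to $D=\sum_je^{-\Gamma_j}$, where the $\Gamma_j$ form a unit-rate Poisson process on $(0,\infty)$. This is the Dickman distribution, whose density on $(0,1)$ is the constant $e^{-\gamma_E}$ [14]. We conclude that
$$\|P_k(F)-Q_k(F)\|=\mathbb E(1-\Lambda_k)_+\ \longrightarrow\ \mathbb E(1-D)_+=e^{-\gamma_E}/2.$$
This completes the proof of Theorem 4. ∎

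## 6 Application: The Multivariate SES Model

Combining Proposition 1 with Theorems 2 and 3 gives a statement about the observed processes.

**Corollary 6** *Suppose that an exemplar model of Section 3 generates the same law as a hidden-mother model.*

- *If $\gamma_k>0$ for some $k\ge4$, or if $\gamma_2\gamma_3>0$, then $(F,G)$ is an exponential pair.*
- *If $\gamma_k>0$ for some $k\ge3$, then $F$ and $G$ are each supported on a line.*

*Conversely, for an exponential pair, the two models with the same Poisson mother process and the same $\gamma$ generate the same law.*

The first case covers the binomial prior of [1] for every $N\ge3$ and success probability strictly between 0 and 1. The additional solutions of Theorem 3 require a prior that excludes pairs and clusters larger than three, which the multinomial prior of [1] allows.

The EEG analysis in [1] uses Gaussian jitter in the time-frequency plane and clusters of up to five events. By Theorem 2(a), the shape law of its clusters of four or five events cannot be produced by independent jitter around a hidden mother event. This remains true with process-dependent offsets and jitter laws. Conversely, if the data do come from a hidden mother with Gaussian jitter in the plane, Theorem 4(b) shows that larger clusters do not remove the discrepancy, whatever exemplar jitter is fitted. These statements concern the generative model, and do not bear on the diagnostic value of the SES statistics.

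## 7 Conclusion

The exemplar assumption is harmless for pairs. Beyond pairs, it leaves the model unchanged only for exponential jitter or, for triples, for members of an elliptic family; in both cases the jitter is confined to a line. For large clusters with regular jitter, the discrepancy vanishes in dimension one, becomes total in dimension three or more, and stays at an intermediate level in the plane.

Two quantities are not determined here: the boundary of the parameter set in Theorem 3(d), and the limit, if it exists, of $\Delta_k(F)$ in the plane.

## References

[1] J. Dauwels, T. Weber, F. Vialatte, T. Musha, and A. Cichocki, "Quantifying statistical interdependence, Part III: $n>2$ multi-dimensional point processes," manuscript, 17 October 2009.

[2] J. Neyman and E. L. Scott, "Statistical approach to problems of cosmology," *J. Roy. Statist. Soc. B* 20:1–43, 1958.

[3] T. Shiotani and N. Yoshida, "Statistical inference for highly correlated stationary point processes and noisy bivariate Neyman-Scott processes," arXiv:2410.05732.

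[4] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.* 20:69–76, 1967.

[5] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.* 4:191–231, 1953.

[6] V. M. Buchstaber and A. M. Perelomov, "On the functional equation related to the quantum three-body problem," *Amer. Math. Soc. Transl. (2)* 175:15–34, 1996.

[7] H. W. Braden and V. M. Buchstaber, "The general analytic solution of a functional equation of addition type," *SIAM J. Math. Anal.* 28:903–923, 1997.

[8] M. Bruschi and F. Calogero, "General analytic solution of certain functional equations of addition type," *SIAM J. Math. Anal.* 21:1019–1030, 1990.

[9] D. H. Perkel, G. L. Gerstein, and G. P. Moore, "Neuronal spike trains and stochastic point processes II: Simultaneous spike trains," *Biophys. J.* 7:419–440, 1967.

[10] H. S. Wilf, "Hadamard determinants, Möbius functions, and the chromatic number of a graph," *Bull. Amer. Math. Soc.* 74:960–964, 1968.

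[11] E. Lukacs, *Characteristic Functions,* 2nd ed., Griffin, 1970.

[12] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis,* 4th ed., Cambridge University Press, 1927.

[13] B. Efron, "Student's t-test under symmetry conditions," *J. Amer. Statist. Assoc.* 64:1278–1302, 1969.

[14] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach,* European Mathematical Society, 2003.
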